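# A Short Proof that Clusterability Is Efficiently Testable

Claude

*Autonomous unpublished manuscript*

## Abstract

A complete graph with edges labeled $(+)$ and $(-)$ is *clusterable* if its $(+)$ edges form disjoint cliques. Deng, Gao, He and Wang (2026) showed that clusterability can be tested with one-sided error in $O(1/\varepsilon^2)$ queries and time, by a tester that also accepts graphs at distance $O(\varepsilon^2)$ with probability $0.9$. We give a short, self-contained proof of their theorem. Its core is an induction: delete the positive neighborhood of a vertex, write down one inequality, and sum it over all vertices. The proof uses no concentration inequality and no structural property of optimal clusterings. In an appendix, a separate elementary argument gives an adaptive tester with the optimal $O(1/\varepsilon)$ queries and tolerance linear in $\varepsilon$.

## 1 Introduction

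In correlation clustering (Bansal et al., 2002), every pair among $n$ items is marked as similar $(+)$ or dissimilar $(-)$, and the goal is a partition that contradicts as few marks as possible. The instances that can be partitioned without any contradiction are the weakly balanced networks of Davis (1967). Their only obstruction is the *bad triangle*, which has two $(+)$ edges and one $(-)$ edge.

A property tester reads a few labels and must distinguish clusterable graphs from those in which at least $\varepsilon\binom n2$ labels have to change. Adriaens & Apers (2023) gave a tester with $\widetilde O(1/\varepsilon^7)$ queries, and the main theorem of Deng et al. (2026) lowers this to $O(1/\varepsilon^2)$. Their proof fixes a minimal optimal clustering and separates three cases according to where its errors lie. In each case it assembles a witness by means of Janson's inequality. This note shows that a few lines of counting suffice.

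### 1.1 Our Contributions

- We reprove the theorem of Deng et al. (2026) in full, with small explicit constants (Section 3).
- As a supplement, we show that $O(1/\varepsilon)$ adaptive queries are enough (Appendix A). The main proof does not depend on this.

Table 1: One-sided testers for clusterability. The tolerance is a distance up to which graphs are accepted with probability at least $0.9$.

| Result | Queries | Tolerance | Analysis |
|---|---|---|---|
| Deng et al. (2026) | about $5\cdot10^{11}/\varepsilon^2$ | $\varepsilon^2/10^{14}$ | three cases, Janson's inequality |
| Theorem 1 | $18/\varepsilon^2$ | $\varepsilon^2/180$ | one induction |
| Theorem 2 (adaptive) | $410/\varepsilon$ | $\varepsilon/300$ | one random ordering |

The first statement is Theorem 1 of Deng et al. (2026), with our constants filled in.

**Theorem 1.** *For every $\varepsilon\in(0,1)$ there is a non-adaptive randomized algorithm that reads at most $18/\varepsilon^2$ labels of a labeled complete graph $G$, takes $O(1/\varepsilon^2)$ time, and outputs*

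- *"YES" with probability $1$ when $G$ is clusterable;*
- *"NO" with probability at least $0.9$ when $G$ is $\varepsilon$-far from clusterable;*
- *"YES" with probability at least $0.9$ when $G$ is $(\varepsilon^2/180)$-close to clusterable.*

The algorithm inspects independent random triangles. All that has to be shown is that a graph with optimal cost $\tau$ has at least $\tau^2/(3n)$ bad triangles. This is Lemma 3.1, and its proof is our main contribution.

Choosing the third vertex of each triangle adaptively improves both the query bound and the tolerance.

**Theorem 2.** *For every $\varepsilon\in(0,1)$ there is an adaptive randomized algorithm that reads at most $410/\varepsilon$ labels, takes $O(1/\varepsilon)$ time, and has the three guarantees of Theorem 1 with $\varepsilon/300$ in place of $\varepsilon^2/180$.*

This matches the $\Omega(1/\varepsilon)$ lower bound of Deng et al. (2026, Theorem 5).

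**Further Comparison with Related Work.** Clusterability has also been studied under the names *clique collection* and *induced $P_3$-freeness*. Alon & Shapira (2006) gave a one-sided tester that samples $\widetilde O(1/\varepsilon)$ vertices. Goldreich & Ron (2011a) obtained $\widetilde O(1/\varepsilon)$ adaptive queries and $\widetilde O(1/\varepsilon^{4/3})$ non-adaptive queries. Theorem 2 removes the logarithmic factors from their adaptive bound. Bonchi et al. (2013) gave a tolerant tester with two-sided error and $O(1/\varepsilon^2)$ time, built on the 3-approximation guarantee of the Pivot algorithm.

The *statement* of Lemma 3.1 is not new. Lu, Fan & Kang (2026) prove it with the best possible constant, $1$ in place of our $3$. They attribute the version with an unspecified constant to Goldreich & Ron (2011b, Proposition 4.10), which we cite on their authority without comparing proofs. Either version implies Theorem 1 up to constants. Lu et al. apply four local operations to an optimal partition, verify a weighted identity for these operations by cases on vertex triples, and finish with the Cauchy–Schwarz inequality. We give up the sharp constant, which does not matter for testing, and need none of these steps.

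Our ingredients come from the analysis of Pivot. Ailon et al. (2008) observed that when a neighborhood is made into a cluster, every resulting error closes a bad triangle with the pivot. Averaging over the possible pivots is the basis of the derandomization by van Zuylen & Williamson (2009). Bonchi et al. (2013) used the fact that a typical pivot removes many vertices unless singleton clusters are already cheap. What we add is an induction on the *square* of the cost, in which the errors made and the vertices removed cancel.

## 2 Preliminaries

**Notation.** A *labeled complete graph* $G=(V,E^+\cup E^-)$ assigns a label $(+)$ or $(-)$ to each pair of its $n$ vertices. We write $N[v]$ for the set consisting of $v$ and all vertices joined to $v$ by a $(+)$ edge. As in Deng et al. (2026), reading a label or drawing a random vertex, edge or triangle takes constant time. Inputs to the testers have $n\ge3$, since smaller graphs are clusterable.

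**Definition 1** (Cost and distance). A *clustering* is a partition of $V$. Its *errors* are the $(+)$ edges between different parts and the $(-)$ edges inside a part. Let $\tau(G)$ be the least number of errors of a clustering. The graph is *clusterable* if $\tau(G)=0$. It is *$\varepsilon$-far* from clusterable if $\tau(G)\ge\varepsilon\binom n2$, and *$\delta$-close* to clusterable if $\tau(G)\le\delta\binom n2$.

Equivalently, $\tau(G)$ is the least number of label flips that make $G$ clusterable.

**Bad triangles.** Let $T(G)$ be the number of bad triangles in $G$. Every clustering has an error in every bad triangle, because respecting both $(+)$ edges puts the $(-)$ edge inside a cluster. Each edge lies in $n-2$ triangles, so

$$T(G)\le (n-2)\,\tau(G). \tag{1}$$

## 3 Upper Bound for Testing Clusterability

We prove Theorem 1 for the following tester.

---

**Algorithm 1. Testing clusterability with random triangles**

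**Input:** A labeled complete graph $G$ and $\varepsilon\in(0,1)$.

1. Draw $s=\lceil 5/\varepsilon^2\rceil$ triangles independently and uniformly, and read their labels.
2. Output "NO" if one of them is bad, and "YES" otherwise.

---

The analysis needs a converse to (1).

**Lemma 3.1.** *Every labeled complete graph $G$ on $n$ vertices satisfies $\tau(G)^2\le 3n\,T(G)$.*

*Proof.* We use induction on $n$. For $n=0$ both sides are zero. Let $n\ge1$, and write $\tau=\tau(G)$ and $T=T(G)$. For a vertex $v$, let $t_v$ be the number of bad triangles containing $v$, and let $\tau_v=\tau(G-N[v])$.

Make $N[v]$ one cluster, and cluster the remaining vertices optimally. An error that meets $N[v]$ is a $(-)$ edge inside $N[v]$ or a $(+)$ edge leaving $N[v]$. Any such edge avoids $v$ and forms a bad triangle with $v$. Hence $\tau-\tau_v\le t_v$, and

$$\tau^2\;\le\;\tau_v^2+2\tau(\tau-\tau_v)\;\le\;3\bigl(n-|N[v]|\bigr)T+2\tau\, t_v. \tag{2}$$

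Here the first inequality is $(\tau-\tau_v)^2\ge0$. The second also uses the induction hypothesis for $G-N[v]$, which has at most $T$ bad triangles.

Now sum (2) over all $v$. We have $\sum_v t_v=3T$. We also have $\sum_v|N[v]|\ge2|E^+|\ge2\tau$, because the clustering into singletons has $|E^+|$ errors. Therefore

$$n\tau^2\;\le\;3n^2T-6\tau T+6\tau T\;=\;3n^2T. \qquad\square$$

*Proof of Theorem 1.* Since $s\le6/\varepsilon^2$, Algorithm 1 reads at most $18/\varepsilon^2$ labels and takes $O(1/\varepsilon^2)$ time. Each sampled triangle is bad with probability $p=T(G)/\binom n3$.

If $G$ is clusterable, then $p=0$ by (1), so the output is always "YES".

If $G$ is $\varepsilon$-far from clusterable, Lemma 3.1 gives

$$T(G)\ge\frac{\varepsilon^2\, n(n-1)^2}{12}\ge\frac{\varepsilon^2}{2}\binom n3 .$$

The output is then "YES" with probability $(1-p)^s\le e^{-5/2}<0.1$.

If $G$ is $\delta$-close to clusterable, (1) gives $T(G)\le\delta(n-2)\binom n2=3\delta\binom n3$. The output is then "NO" with probability at most $sp\le18\delta/\varepsilon^2$, which is $0.1$ for $\delta=\varepsilon^2/180$. $\square$

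## 4 Discussion and Conclusion

The proof rests on two facts. The errors caused by a pivot are counted by the bad triangles through it, and a graph of large cost has large neighborhoods on average. The first fact needs every pair to carry a label, so the argument does not extend to incomplete signed graphs.

Algorithm 1 touches $O(1/\varepsilon^2)$ vertices, whereas the tester of Deng et al. (2026) reads all pairs among $O(1/\varepsilon)$ vertices. Their theorem makes no claim about the number of vertices, but Remark A.2 recovers this feature as well.

## A Optimal Clusterability Testing with Adaptive Queries

This appendix proves Theorem 2 without using Lemma 3.1.

---

**Algorithm 2. Testing clusterability adaptively**

**Input:** A labeled complete graph $G$ and $\varepsilon\in(0,1)$. Set $r=\lceil9/\varepsilon\rceil$.

Perform $r$ independent rounds of the following steps.

1. Draw a uniform ordered pair $x,y$ of distinct vertices. If $xy\in E^-$, end the round.
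2. Draw uniform vertices $z$ until $z\in N[x]\cup N[y]$.
3. If $z$ lies in only one of $N[x]$ and $N[y]$, output "NO" and stop.

Output "YES" if all rounds end, or as soon as Step 2 calls for more than $20r$ draws in total.

---

Define

$$J(x,y)=\frac{|N[x]\,\triangle\,N[y]|}{|N[x]\cup N[y]|},\qquad D=\sum_{xy\in E^+}J(x,y)=\sum_{x\in V}\sum_{y\in N[x]}\frac{|N[y]\setminus N[x]|}{|N[x]\cup N[y]|}.$$

A round that is run to completion rejects with probability $D/\binom n2$.

The Jaccard distance $J$ is the *correlation metric* of Davies et al. (2023a). The bound $D=O(\tau(G))$ appears in Davies et al. (2023b), as does the idea of isolating a vertex whose negative errors outweigh its positive degree. The random ordering below is the min-wise hashing of Broder (1997). We prove everything that we use.

**Lemma A.1.** *We have $\tau(G)/3\le D\le3\tau(G)$.*

*Proof.* For the lower bound, order $V$ uniformly at random. Let $h(x)$ be the first vertex of $N[x]$, and group the vertices by the value of $h$. A $(+)$ edge $xy$ is cut exactly when the first vertex of $N[x]\cup N[y]$ lies in $N[x]\triangle N[y]$. So the expected number of cut $(+)$ edges is $D$.

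The group of $x$ is contained in $N[h(x)]$. Thus $x$ has at most $a_x=|N[h(x)]\setminus N[x]|$ negative edges inside its group. Put $d_x=|N[x]|$, and make each $x$ with $a_x>d_x$ a singleton, which cuts at most $d_x$ further $(+)$ edges. Apart from the edges cut originally, the resulting clustering has at most $\sum_x\min(a_x,d_x)$ errors.

Now $\min(a_x,d_x)\le 2a_xd_x/(a_x+d_x)$ and $a_x+d_x=|N[x]\cup N[h(x)]|$. Since $h(x)$ is uniform on $N[x]$,

$$\mathbb E\bigl[\min(a_x,d_x)\bigr]\le2\sum_{y\in N[x]}\frac{|N[y]\setminus N[x]|}{|N[x]\cup N[y]|}.$$

Summing over $x$ gives $\tau(G)\le D+2D$.

For the upper bound, fix an optimal clustering and let $e_x$ be the number of its errors at $x$. The $(+)$ edges between clusters contribute at most $\tau(G)$ to $D$. For a $(+)$ edge $xy$ inside a cluster $C$,

$$|N[x]\triangle N[y]|\le|N[x]\triangle C|+|C\triangle N[y]|=e_x+e_y,$$

so $J(x,y)\le e_x/d_x+e_y/d_y$. Each $x$ lies on fewer than $d_x$ such edges, so together they contribute at most $\sum_xe_x=2\tau(G)$. $\square$

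*Proof of Theorem 2.* Since $r\le10/\varepsilon$, the algorithm reads at most $r+2\cdot20r\le410/\varepsilon$ labels and takes $O(1/\varepsilon)$ time. It outputs "NO" only when $x,y,z$ form a bad triangle, so it always accepts clusterable graphs.

For the other two guarantees, imagine running all $r$ rounds to completion with no limit on the draws. If $G$ is $(\varepsilon/300)$-close to clusterable, Lemma A.1 shows that some round rejects with probability at most $r\varepsilon/100\le0.1$. The limit can only turn "NO" into "YES".

If $G$ is $\varepsilon$-far from clusterable, Lemma A.1 shows that the probability that no round rejects is at most $(1-\varepsilon/3)^r\le e^{-3}<0.05$. Given $x$, the expected number of draws in Step 2 of a round is at most

$$\frac{|N[x]|-1}{n-1}\cdot\frac{n}{|N[x]|}\le1 .$$

By Markov's inequality, the total number of these draws exceeds $20r$ with probability at most $0.05$. Outside these two events the output is "NO". $\square$

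**Remark A.2.** Algorithm 2 sees at most $22r\le220/\varepsilon$ vertices. Given the past, each new vertex is uniform among those not yet seen. The vertices seen can therefore be taken to be an initial segment of a uniformly random ordering of $V$. It follows that in an $\varepsilon$-far graph, a uniform set of $\min(n,\lceil220/\varepsilon\rceil)$ vertices contains a bad triangle with probability at least $0.9$. This proves the soundness of the vertex-sampling tester of Deng et al. (2026), with $220$ in place of $10^6$.
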